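# Near Square-Root Exponents for Local Search and Exact Hitting Set under Minor-Free Supports

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local search gives approximation schemes for many geometric hitting and covering problems. Its quality usually follows from one fact: every subset of the points carries a planar graph, called a support, in which each range is connected. Its efficiency is less well understood. Trying all exchanges of $k$ points takes time $n^{O(k)}$, and the faster methods for hitting disks rely on their geometry.

We show that the existence of supports also controls efficiency. Fix $h$, and suppose that every subset of the points has a $K_h$-minor-free support. Then a minimum-weight hitting set of at most $k$ points can be computed exactly in time $n^{O(\sqrt{k}\log^5 k)}$. The best exchange of at most $k$ points in a given hitting set can be found in time $2^{O(k\log k)}n^{O(\sqrt{k}\log^5 k)}$. Under the Exponential Time Hypothesis, both exponents of $n$ are optimal up to the logarithmic factors.

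The algorithms are deterministic, and need neither a geometric representation nor any support. They apply to hitting, covering and domination for non-piercing regions in the plane, and to covering by balls in edge-weighted graphs that exclude a fixed minor.

## 1 Introduction

A range space $(P,\mathcal D)$ consists of a finite set $P$ of points and a family $\mathcal D$ of subsets of $P$, the ranges. A *hitting set* is a subset of $P$ that meets every range. We write $n=|P|+|\mathcal D|$, and allow nonnegative weights $w$ on the points. Finding a smallest hitting set is NP-hard already for disks in the plane. One therefore asks for good approximations, or for exact algorithms that beat the enumeration of all $k$-point subsets.

Exact algorithms with running time $n^{O(\sqrt k)}$ are known in several settings. Marx and Pilipczuk [19] obtained them for covering by disks and by balls in planar graphs, and Bringmann *et al.* [4] for halfspaces in $\mathbb R^3$. These algorithms guess a short separating curve in a Voronoi diagram or a polytope defined by the unknown solution. They need a surface on which to draw the curve.

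### 1.1 Local search.

The approximation theory is more general. A $(k,k-1)$-local search repeatedly replaces at most $k$ points of a hitting set by fewer points. Mustafa and Ray [22] showed that this gives a $(1+O(1/\sqrt k))$-approximation for disks; see also Chan and Har-Peled [7]. The dependence on $k$ is tight [14]. The analysis needs only the following property.

**Definition.** A *support* for $U\subseteq P$ is a graph on $U$ in which every nonempty set $D\cap U$, $D\in\mathcal D$, induces a connected subgraph. A range space is *$h$-supported* if every $U\subseteq P$ has a $K_h$-minor-free support.

Planar supports give $h=5$. Throughout, $h\ge3$ is fixed, and hidden constants may depend on it.

Bus, Garg, Mustafa and Ray [5] asked how efficiently the search can be carried out. For disks and $k=3$, they obtained an $(8+\epsilon)$-approximation in expected time $\tilde O(n^{7/3})$, using geometric data structures. For general $k$, the standard implementation is still enumeration, as in the recent work [2].

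| Task | Range spaces | Time |
|---|---|---|
| Exact solution [19] | covering by disks; balls in planar graphs | $n^{O(\sqrt k)}$ |
| Exact solution [4] | covering by halfspaces in $\mathbb R^3$ | $n^{O(\sqrt k)}$ |
| **This paper** | all $h$-supported spaces | $n^{O(\sqrt k\log^5k)}$ |
| Local search step [22] | arbitrary | $n^{O(k)}$ |
| **This paper** | all $h$-supported spaces | $2^{O(k\log k)}n^{O(\sqrt k\log^5k)}$ |

Table 1: Earlier and new running times.

### 1.2 Our Contributions.

In both theorems, $k\ge2$ and the range space is given only by its incidence relation.

**Theorem 1** (Proof in Section 2). *In an $h$-supported range space, a minimum-weight hitting set among those with at most $k$ points can be found, if one exists, in time $n^{O(\sqrt k\log^5k)}$.*

In particular, a minimum-weight hitting set can be found in time $2^{O(\sqrt n\log^6 n)}$.

A *$k$-swap* for a hitting set $S$ is a pair $X\subseteq S$, $Y\subseteq P\setminus S$ with $|X|,|Y|\le k$ such that $(S\setminus X)\cup Y$ is a hitting set.

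**Theorem 2** (Proof in Section 2). *Given a hitting set $S$, of any size, in an $h$-supported range space, a $k$-swap minimizing $w(Y)-w(X)$ can be found in time $2^{O(k\log k)}n^{O(\sqrt k\log^5k)}$.*

**Remark:** The theorems apply to the following two classes. As far as we know, no $n^{o(k)}$ algorithm was available for either class in this generality.

* *Non-piercing regions.* A family of connected plane regions in general position is non-piercing if $A\setminus B$ is connected for all members $A,B$. Pseudodisks are an example. Take two such families. Use the first as points, and let each region of the second define the range of those that it intersects. Raman and Ray [24] proved that this range space has a planar support, and subfamilies are again non-piercing. This covers weighted hitting set, set cover and dominating set.
* *Balls in $K_h$-minor-free graphs*, directed or undirected, with arbitrary nonnegative edge lengths and radii (Lemma 3).

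When the supports are planar, Theorem 2 runs the usual local search approximation scheme for the unweighted problem in time $f(\epsilon)\,n^{O(\epsilon^{-1}\log^5(1/\epsilon))}$.

Under the Exponential Time Hypothesis, hitting congruent disks with $k$ points admits no $f(k)n^{o(\sqrt k)}$ algorithm; see [18, 19]. The same then holds for finding swaps. Indeed, one can insert the ranges one at a time, and look for an improving $(k+1)$-swap whenever the current solution reaches $k+1$ points. We do not remove the logarithmic factors, and our constants are too large to compete with [5] for small $k$.

Both theorems rest on a separator theorem, proved in Section 3. A support on the unknown solution has a small separator, but guessing it does not reveal which ranges lie on which side. Points outside the solution still connect the sides. We show that a well-chosen separator can be completed by guessing a few *pairs of ranges* and deleting their intersections. The instance then falls apart into components that the algorithm can compute.

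## 2 Analysis of Efficiency of the Search

The *incidence graph* of $(P,\mathcal D)$ joins each range to its points. Let $O$ be a hitting set. A *cut* for $O$ is a pair $(Z,\mathcal K)$, where $Z\subseteq O$ and $\mathcal K$ is a set of pairs $(D,D')$ of ranges, possibly with $D=D'$, each satisfying $D\cap D'\cap O\subseteq Z$. Its *size* is $|Z|+|\mathcal K|$.

The cut removes from the incidence graph all ranges hit by $Z$, and all points of
$$E(Z,\mathcal K)=Z\cup\bigcup_{(D,D')\in\mathcal K}(D\cap D').$$
The other points and ranges *survive*. In particular, all of $O\setminus Z$ survives.

**Theorem 3** (Proof in Section 3). *There are constants $C$ and $\delta\in(0,1/3]$, depending only on $h$, with the following property. Every hitting set $O$ of size $k\ge1$ in an $h$-supported range space has a cut of size at most*
$$b(k)=\lceil C\sqrt k\log^5(2k)\rceil$$
*after which each component contains at most $(1-\delta)k$ points of $O$.*

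Discarding ranges keeps a space $h$-supported. We fix an integer $\mu$ such that every $K_h$-minor-free graph on $v$ vertices has at most $\mu v$ edges [17].

### Preparing for the algorithm.

We treat both problems together. Fix $S\subseteq P$ and a colouring $c$ of $S$. A *task* consists of

* a family $\mathcal A\subseteq\mathcal D$ of mandatory ranges,
* a set $I$ of colours, and
* for each $s\in S$ with $c(s)\in I$, a family $\mathcal D_s\subseteq\mathcal D$ of ranges containing $s$.

A *solution* is a pair $(X,Y)$. Here $X\subseteq S$ consists of exactly one point of each colour in $I$, and $Y\subseteq P$ hits
$$\mathcal R(X)=\mathcal A\cup\bigcup_{s\in X}\mathcal D_s .$$
Its *cost* is $w(Y)-w(X)$. It is *tame* if $Y\cap S=\emptyset$ and $X$ contains every point of $S$ that has its colour in $I$ and lies in a range of $\mathcal R(X)$.

The hitting set problem is the task with $S=I=\emptyset$ and $\mathcal A=\mathcal D$. All its solutions are tame.

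For local search, the families $\mathcal D_s$ play the role of the personal disks of [5]. They must also account for ranges that contain several points of $S$. We arrange this with colour coding [1], in the form used for degenerate graphs [6].

**Lemma 1.** *Given a hitting set $S$ and $k\ge2$, one can list in time $2^{O(k\log k)}n^{O(1)}$ a collection of colourings and tasks, each with $|I|\le k$, such that*

1. *for every solution $(X,Y)$ of every task, $(S\setminus X)\cup Y$ is a hitting set;*
2. *every $k$-swap is a tame solution of some task.*

*Proof.* Call two points of $S$ *neighbours* if they lie in a common range $D$ with $|D\cap S|\le k$. We count neighbouring pairs by the Clarkson–Shor method [8].

Let $S'\subseteq S$, and sample each of its points with probability $1/k$. A neighbouring pair in $S'$ is exactly the intersection of its range with the sample with probability at least $k^{-2}(1-1/k)^{k-2}\ge 1/(ek^2)$. It is then an edge of every support for the sample. Hence $S'$ contains at most $e\mu k|S'|$ neighbouring pairs. By repeatedly removing a point of minimum degree, we order $S$ so that each point has at most $6\mu k$ later neighbours.

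Put $q=k+6\mu k^2$. There is an explicit family of $O(n)$ maps $c:S\to\{1,\dots,q^2\}$ such that every set of at most $q$ points is mapped injectively by one of them [12]. For each such $c$, and each set $I$ of at most $k$ colours, make a task with $\mathcal A=\emptyset$. Put $D$ into $\mathcal D_s$ if $|D\cap S|\le k$, all points of $D\cap S$ have colours in $I$, and $s$ is the first of them.

For (1), a range missed by $S\setminus X$ has $\emptyset\ne D\cap S\subseteq X$. It therefore belongs to $\mathcal R(X)$, and is hit by $Y$.

For (2), let $(X,Y)$ be a $k$-swap, and let $X^+$ consist of $X$ and the later neighbours of its points. Choose $c$ injective on $X^+$, and $I=c(X)$. Let $D\in\mathcal D_s$ with $s\in X$. Then $D\cap S$ lies in $X^+$ and has its colours in $I$, so $D\cap S\subseteq X$. Thus $Y$ hits $D$, and the solution is tame. $\square$

### The Algorithm.

Algorithm 1 tries all cuts and recurses on the pieces. For each budget $j\in\{0,\dots,k\}$ it returns the cheapest solution that it finds with $|Y|\le j$, if it finds any.

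> **Algorithm 1:** $\mathrm{Search}(\text{task},k)$.
>
> 1. If $k=0$: when $\mathcal A=\emptyset$ and every colour of $I$ has a point $s$ with $\mathcal D_s=\emptyset$, return the heaviest such point of each colour, with $Y=\emptyset$. Otherwise return nothing.
> 2. For every $Z\subseteq P$ and every set $\mathcal K$ of pairs of ranges with $|Z|+|\mathcal K|\le b(k)$, perform steps 3–7.
> 3. Let $E=E(Z,\mathcal K)$ and $X_0=\{s\in S\cap E:c(s)\in I\}$. Skip this choice if two points of $X_0$ have the same colour.
> 4. Let $I'=I\setminus c(X_0)$ and $\mathcal A'=\mathcal A\cup\bigcup_{s\in X_0}\mathcal D_s$. For this choice, discard the ranges hit by $Z$ from $\mathcal A'$ and from all $\mathcal D_s$.
> 5. Divide $\mathcal A'$ into *blocks*, the connected components of the relation "share a point outside $E$". Skip this choice if there are more than $k$ blocks.
> 6. If $I'=\emptyset$, make one subtask from each block. Otherwise try every way of distributing the blocks and the colours of $I'$ between two subtasks.
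> 7. Call $\mathrm{Search}(\cdot,\lfloor(1-\delta)k\rfloor)$ on each subtask. For each $j$, choose one returned solution per subtask, with total budget at most $j-|Z|$ and least total cost. Their union with $(X_0,Z)$ is a candidate for budget $j$.

The choice in step 7 is made by dynamic programming over the subtasks and the budget.

### Analysis of the Algorithm.

**Lemma 2.** *Every pair returned by Algorithm 1 is a solution within its budget. If the task has a tame solution $(X,Y)$ with $|Y|\le j\le k$, then a solution of no larger cost is returned for budget $j$.*

*Proof.* We use induction on $k$; the case $k=0$ is immediate. Each colour is represented in $X_0$ or passed to exactly one subtask, and a range is discarded only if $Z$ hits it. This gives the first claim. As weights are nonnegative, a union formed in step 7 costs at most the sum of the costs of its parts.

For the second claim, apply Theorem 3 to the hitting set $Y$ of $(P,\mathcal R(X))$. If $Y=\emptyset$, use the empty cut. Consider the iteration that tries this cut. Tameness gives $X_0=X\cap E$, so step 3 does not skip it.

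Each block lies in one component of the surviving incidence graph of $(P,\mathcal R(X))$. Its ranges contain a point of $Y\setminus Z$, and no such point belongs to two blocks. So there are at most $k$ blocks. Each $s\in X\setminus X_0$ survives, and the remaining ranges of $\mathcal D_s$ lie in the component of $s$.

If $I'=\emptyset$, the surviving ranges are exactly those of $\mathcal A'$. Different blocks then lie in different components.

If $I'\neq\emptyset$, divide the components into two groups, each with at most $(1-\delta)|Y|$ points of $Y$. If some component has at least $\delta|Y|$ of these points, it forms one group. Otherwise, add components to one group until it has at least $\delta|Y|$ of them or none is left. This works since $\delta\le1/3$. Distribute the blocks according to their groups, and send the colour of each $s\in X\setminus X_0$ to the group of $s$.

In both cases, the points of $X$ and $Y$ in the components belonging to a subtask form a tame solution of it. This solution uses at most $\lfloor(1-\delta)k\rfloor$ points of $Y$. These solutions are disjoint from each other and from $(X_0,Z)$, and together with $X_0$ they use all of $X$. By induction, step 7 finds a candidate of cost at most $w(Y)-w(X)$. $\square$

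**Running time:** We may assume $k\le n$. Step 2 has $n^{O(b(k))}$ choices. Step 6 has one choice when there are no colours, and at most $2^{k+|I|}$ otherwise. The recursion has depth $O(\log k)$, and the values of $b$ along a branch sum to $O(\sqrt k\log^5k)$. A task without colours therefore takes time $n^{O(\sqrt k\log^5k)}$, which proves Theorem 1.

With at most $k$ colours there is an extra factor $2^{O(k\log k)}$. Run the algorithm on every task of Lemma 1, and take the cheapest solution $(X,Y)$. Then $(X\setminus Y,\,Y\setminus S)$ is a $k$-swap of no larger cost. It is optimal by Lemmas 1 and 2, which proves Theorem 2.

The application to graphs uses the standard contraction of Voronoi cells, as in [9].

**Lemma 3.** *Let $G$ be a directed or undirected graph with nonnegative edge lengths, whose underlying graph is $K_h$-minor-free. Let $P$ be a set of vertices with radii $r_p$. Let each client vertex $v$, with radius $r_v$, define the range $\{p\in P:\mathrm{dist}(v,p)\le r_v+r_p\}$. This range space is $h$-supported.*

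*Proof.* Fix $U\subseteq P$. Assign each vertex $u$ that can reach $U$ to the *owner* $p\in U$ minimizing $\mathrm{dist}(u,p)-r_p$, breaking ties by a fixed order. All vertices on a shortest path from $u$ to its owner have that same owner. So each nonempty cell is connected and contains its owner. Contract the cells and delete the unassigned vertices. Attach each $p\in U$ with an empty cell as a leaf to its owner. The resulting graph is $K_h$-minor-free.

Suppose $p\in U$ is in the range of $v$. By the triangle inequality, so is the owner of every vertex on a shortest path from $v$ to $p$. These owners connect $p$ to the owner of $v$ within the range. $\square$

## 3 Analysis of Quality of Cuts

We now prove Theorem 3. For bounded $k$ we can take $Z=O$, so assume that $k$ is large. Put $L=\lfloor\log_2(2k)\rfloor+1$.

We give the incidence graph a metric and cut it at random. If the cut is not balanced, then most of $O$ is joined by short paths. If this happens for all our metrics, the paths force a $K_h$ minor in some support.

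We use two standard results.

* **Nets** [13, 20]. A set system of bounded VC-dimension that has a fractional hitting set of value $M\ge1$ has a hitting set of size $O(M\log(2M))$.
* **Random partitions** [3, 11]. For every metric on $k\ge2$ points and every $\Delta>0$, there is a random partition into clusters of diameter at most $\Delta$ that splits each ball of radius $r$ with probability $O(r\log k/\Delta)$.

An $h$-supported space has VC-dimension less than $h$, since the only support of a shattered set is complete. Its dual therefore has bounded VC-dimension too [20]. So does the system whose elements are pairs of ranges and whose sets are $\{(D,D'):p\in D\cap D'\}$, for $p\in P$. Indeed, a trace on $m$ pairs is determined by a trace of the dual on $2m$ ranges, so there are polynomially many traces.

A *fractional packing* of a family of ranges gives them nonnegative weights so that each point of $O$ lies in ranges of total weight at most 1. By linear programming duality, its maximum value equals the minimum value of a fractional hitting set supported on $O$.

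The first lemma is a simple case of a theorem of Ding, Seymour and Winkler [10]. We include a proof.

**Lemma 4.** *For every $a$ there is an $r=r(a,h)$ such that any family of ranges with a fractional packing of value at least $r$ contains $a$ ranges that are pairwise disjoint on $O$.*

*Proof.* Let $m$ be the Ramsey number for an independent set of size $a$ or a clique of size $h+\binom h2$, and put $r=m^3$. Draw $m$ ranges independently, with probabilities proportional to the packing. For every two draws that meet in $O$, mark their first common point in a fixed order of $O$. A third draw contains this point with probability at most $1/r$. So in some outcome each marked point lies only in its own two draws.

It suffices to exclude $h+\binom h2$ draws that pairwise meet in $O$. Suppose they exist, and name them $D_i$ and $D_{ij}$, for $1\le i\le h$ and $1\le i<j\le h$. Let $U$ consist of the points marked for the pairs $(D_i,D_{ij})$ and $(D_j,D_{ij})$. In any support for $U$, the sets $D_i\cap U$ are disjoint and connected. The set $D_{ij}\cap U$ is an edge between the $i$-th and the $j$-th of them. This is a $K_h$ minor. $\square$

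Fix a power of two $r_0\ge\max\{8\mu,\,r(16\mu,h)\}$.

Let $\ell:O\to[1,\infty)$ be any function with total $2k$, and write $\ell(D)=\sum_{o\in D\cap O}\ell(o)$. The *class* of $D$ is the power of two $t$ with $t\le\ell(D)<2t$. There are at most $L$ classes.

For $p\in P$, let $\tau(p)$ be the maximum value of a fractional packing of the ranges containing $p$. Define $\tau_t(p)$ in the same way, using only ranges of class $t$. Set
$$\omega(p)=\max\{1,\max_t\tau_t(p)\}.$$
Then $\tau(p)\le L\,\omega(p)$, and $\tau(p)$ does not depend on $\ell$. Also $\omega(p)\le k$, and $\omega(p)=1$ for $p\in O$.

Call $p$ *heavy* if $\omega(p)\ge r_0$; heavy points lie outside $O$. Give each heavy point one *type* $(t,r)$, where $\tau_t(p)=\omega(p)$ and $r$ is the power of two with $r\le\omega(p)<2r$. There are at most $L^2$ types.

The number of heavy points is not bounded in terms of $k$. The key fact is that a few pairs of ranges delete them all. Deriving nets from sparse supports goes back to Pyrga and Ray [23].

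**Lemma 5.** *For each type $(t,r)$ there is a set $\mathcal K_{t,r}$ of pairs of ranges of class $t$ such that every point of this type lies in both ranges of some pair, and*
$$\sum_{(D,D')\in\mathcal K_{t,r}}\bigl(1+|D\cap D'\cap O|\bigr)=O\!\left(\frac{Lk}{\max\{t,r\}}\right).$$

*Proof.* Let $H$ be the set of points of this type. Form $O'$ by taking each $o\in O$ independently with probability $\min\{1,\ell(o)/t\}$. Then $\mathbb E|O'|\le2k/t$. Each range of class $t$ meets $O'$ with probability at least $1-1/e>1/2$.

**Case 1: $t\le r$.** Let $x:H\to\mathbb R_{\ge0}$ satisfy $x(D)\le1$ for every range $D$ of class $t$, and put $M=x(H)$. Independently of $O'$, form $T$ by taking each $p\in H$ independently with probability $x(p)/2$. Take a $K_h$-minor-free support for $T\cup O'$.

Condition on $p\in T$. Call a range of class $t$ through $p$ *good* if it meets $O'$ and contains no other point of $T$. Each such range is good with probability at least $1/4$. By connectivity, a good range contains a neighbour of $p$ in $O'$.

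Fix a fractional packing of value at least $r$ of the class-$t$ ranges through $p$. Each point of $O'$ lies in ranges of total weight at most 1. Hence $p$ has at least $r/4$ neighbours in $O'$ in expectation. Counting edges gives
$$\frac M2\cdot\frac r4\le\mu\left(\frac M2+\frac{2k}t\right).$$
Since $r\ge8\mu$, we get $M\le32\mu k/(rt)$.

By duality and the net theorem, $H$ is covered by $O(Lk/(rt))$ ranges of class $t$. Use the pair $(D,D)$ for each of them. It contributes at most $1+\ell(D)\le3t$ to the sum, as required.

**Case 2: $t>r$.** Call a pair of ranges of class $t$ *valid* if they are disjoint on $O$. Put $a=16\mu$. By Lemma 4, each $p\in H$ lies in ranges $D_1,\dots,D_a$ of which every two form a valid pair.

Let $x:H\to\mathbb R_{\ge0}$ satisfy $x(D\cap D')\le1$ for all valid pairs, and put $M=x(H)$. Form $T$ as before, now with probabilities $x(p)/a^2$. Take a $K_h$-minor-free support for $T\cup O'$.

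Condition on $p\in T$. With probability at least $1-\binom a2/a^2\ge1/2$, no other point of $T$ lies in two of $D_1,\dots,D_a$. No point of $O'$ does so either. In that event, $p$ has a different neighbour in each $D_i$ that meets $O'$. Its expected degree is therefore at least $a/4=4\mu$. Summing degrees gives
$$4\mu\,\mathbb E|T|\le2\mu\left(\mathbb E|T|+\frac{2k}t\right),$$
so $M=a^2\,\mathbb E|T|\le2a^2k/t$.

By duality and the net theorem for pairs, $H$ is covered by the intersections of $O(Lk/t)$ valid pairs. Each contributes 1 to the sum. $\square$

Give each range $D$ the length $\ell(D)$, and each point $p$ the length $\omega(p)$. For distinct $u,v\in O$, let $d(u,v)$ be the least total length of the vertices on a path from $u$ to $v$ in the incidence graph. Put $d(u,u)=0$. This is a metric on $O$, possibly with infinite values.

**Lemma 6.** *For every $\Delta>0$ there are a partition of $O$ into clusters of diameter at most $\Delta$, and a cut of size $O(L^4k/\Delta)$, such that the points of $O$ in each surviving component lie in one cluster.*

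*Proof.* Put $\rho=r_0+6$. Let $D,D'$ be ranges of class at most $m$, possibly equal, that share a point $p$ with $\omega(p)\le r_0m$. The walk $u,D,p,D',v$ shows that
$$d(u,v)\le2+4m+r_0m\le\rho m\qquad\text{for all }u\in D\cap O,\ v\in D'\cap O.\tag{1}$$

The function $\ell/t$ is a fractional hitting set for the ranges of class $t$. So these ranges have a hitting set $N_t\subseteq O$ of size $O(Lk/t)$.

Take the random partition for the metric $\min\{d,2\Delta\}$, and define a cut by two rules.

1. For each $t$ and each $o\in N_t$, put $o$ in $Z$ if the ball of radius $\rho t$ around $o$ is split.
2. For each type $(t,r)$ and each $(D,D')\in\mathcal K_{t,r}$, fix in advance a point of $D\cap O$. If the ball of radius $\rho\max\{t,r\}$ around it is split, put $(D,D')$ in $\mathcal K$ and add $D\cap D'\cap O$ to $Z$.

In expectation, the first rule contributes $O(Lk/t)\cdot O(Lt/\Delta)$ to the size for each class. By Lemma 5, the second contributes $O(L^2k/\Delta)$ for each type. Hence some outcome has size $O(L^4k/\Delta)$.

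**Claim 3.1.** *If surviving ranges $D_1,D_2$, possibly equal, share a surviving point $p$, then $(D_1\cup D_2)\cap O$ lies in one cluster.*

*Proof.* Let the classes be $t_1\ge t_2$. Suppose first that $\omega(p)\le r_0t_1$, and take $o\in N_{t_1}\cap D_1$. Since $D_1$ survives, $o\notin Z$. So the ball of radius $\rho t_1$ around $o$ is not split. By (1), it contains $D_1\cap O$ and $D_2\cap O$.

Otherwise $p$ is heavy, of some type $(t,r)$, and $t_1<\omega(p)/r_0<r$. Take $(D,D')\in\mathcal K_{t,r}$ with $p\in D\cap D'$. Since $p$ survives, the ball of this pair is not split. Apply (1) to $D,D_1$ and to $D,D_2$, with $m=\max\{t,r\}$. It shows that this ball contains $D_1\cap O$ and $D_2\cap O$. $\square$

Every surviving range contains a surviving point of $O$. By the claim, it determines one cluster, and this cluster is constant along each component. A component without ranges is a single point. The lemma follows. $\square$

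The last step follows the random routing arguments for separators in string graphs [21] and region intersection graphs [16]; see also Korhonen and Lokshtanov [15].

*Proof of Theorem 3.* Let $F$ be obtained from $K_h$ by replacing each edge with a path of four edges. Let $m=2h(h-1)$ be its number of edges. Put
$$\delta=\frac1{9m},\qquad\Delta=\sqrt{\frac{k}{3m^2L}},$$
and assume $k\ge1/\delta$. The cuts of Lemma 6 then have size $O(\sqrt k\,L^{9/2})$, which is at most $b(k)$ when $C$ is large enough.

Suppose that none of these cuts is as required. Then for every $\ell$, some cluster of diameter at most $\Delta$ has more than $(1-\delta)k$ points.

*Spreading the paths.* A *routing* assigns a path in the incidence graph from $u$ to $v$ to at least a $(1-3\delta)$-fraction of the pairs $(u,v)\in O^2$. Only pairs with $u\ne v$ receive paths. Each path $Q$ must satisfy
$$\sum_{p\in Q\cap P}\tau(p)\le L\Delta.\tag{2}$$
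The *load* of $o\in O$ is the fraction of all $k^2$ pairs whose path has a range containing $o$.

Let $\pi$ be any probability distribution on $O$, and take $\ell=1+k\pi$. Shortest paths between distinct points of the large cluster form a routing. Indeed, they omit at most a $(2\delta+1/k)$-fraction of the pairs, and (2) follows from $\tau\le L\omega$. The ranges on each path have total $\pi$-measure at most $\Delta/k$. So the $\pi$-average load is at most $\Delta/k$.

There are finitely many routings, and their definition does not involve $\ell$. By the minimax theorem, there is a random routing in which every $o\in O$ has expected load at most $\Delta/k$.

*Embedding $F$.* Map the vertices of $F$ independently and uniformly into $O$, and orient its edges arbitrarily. For each edge $e$, draw an independent copy of the random routing. Let $Q_e$ be its path between the images of the ends of $e$. The probability that some $Q_e$ is missing is at most $3\delta m=1/3$. For the next estimate, regard a missing path as empty.

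Let $e,f$ be edges with no common end. Then $Q_e$ and $Q_f$ are independent. Fix $Q_f$ and a point $p$ on it. Let $z$ be a fractional hitting set on $O$, of value $\tau(p)$, for the ranges through $p$. If a range of $Q_e$ contains $p$, then the points of $O$ in the ranges of $Q_e$ have $z$-weight at least 1. The expectation of this weight is at most $\tau(p)\Delta/k$.

By (2) and Markov's inequality, a range of $Q_e$ contains a point of $Q_f$ with probability at most $L\Delta^2/k=1/(3m^2)$. There are at most $m^2$ ordered pairs $e,f$. So in some outcome all paths exist, and

$(*)$ a range of $Q_e$ contains a point of $Q_f$ only if $e$ and $f$ share an end.

*Finding the minor.* Let $U$ be the set of all points on these paths, and take any support for $U$. Let $H_e$ be the set of points of $U$ that lie in ranges of $Q_e$. Consecutive ranges of $Q_e$ share a point of $U$, so $H_e$ is connected in the support. If $e$ and $e'$ share an end, then $H_e$ meets $H_{e'}$.

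Conversely, a common point of $H_e$ and $H_{e'}$ lies on some $Q_f$. By $(*)$, the edge $f$ shares an end with each of $e$ and $e'$. Hence $H_e$ and $H_{e'}$ are disjoint whenever $e$ and $e'$ have distance at least 3 in the line graph of $F$.

For each vertex $i$ of $K_h$, let $B_i$ be the union of the sets $H_e$ over the edges of $F$ at $i$. For each edge $ij$ of $K_h$, let $M_{ij}$ be the union of the sets $H_e$ over the two middle edges of its path. All these sets are connected. The sets $B_i$ are pairwise disjoint, and so are the sets $M_{ij}$. Moreover, $M_{ij}$ meets $B_i$ and $B_j$, and no other $B_l$.

A shortest path from $B_i$ to $B_j$ inside each $M_{ij}$ now completes a $K_h$ minor. So no support for $U$ is $K_h$-minor-free, a contradiction. $\square$
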